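# Exact Conditions Under Which Confounded Data Preserve the Ranking of Causal Effects

Claude

*Autonomous unpublished manuscript*

An organization that can treat only some individuals needs to know how their causal effects are ordered, and confounded data can get the order right while getting the effects wrong. Fernández-Loría and Loría (2022) proved that this happens in a selection model with normal errors when a rule involving three signs is satisfied. They asked whether the result extends to broader families of distributions. We replace normality, linear dependence, and their conditional independence assumption with two slope bounds and one tail constant, and we compute the exact worst-case fraction of a difference in effects that survives confounding. This gives necessary and sufficient conditions for ranking preservation, which are strictly weaker than the sign rule even for normal errors. We also settle the question for elliptical errors: the sign rule is valid if and only if the marginal error distribution has nonincreasing mean residual life. For Student errors with $d$ degrees of freedom, it is valid exactly when the squared correlation between effects and selection is at most $1-1/d$.

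**Key words:** causal decision making, confounding, ranking, sample selection, elliptical distributions

## 1. Introduction

A firm with a fixed number of retention offers would like to send them to the customers who will respond the most. Its records of past offers are usually confounded, because the recipients were chosen for reasons that the records do not show. A model fitted to these records gives biased effect estimates. The firm can still make the right decisions if the bias leaves the order of the effects intact.

Fernández-Loría and Loría (2022), henceforth FL, call this property the **ranking preservation assumption (RPA)**. Peysakhovich and Lada (2016) used a similar condition to combine observational and experimental data. FL's Theorem 5 derives the RPA from a selection model in the tradition of Heckman (1979). It requires normal errors, assignments that depend on the features only through the causal effect, and a sign rule involving two correlations and the probability of treatment.

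That theorem leaves two gaps. First, unless one of the correlations is zero, it applies only when all treatment probabilities lie on a specified side of 50%. Second, the role of normality is unknown. FL suggest an extension along the lines of the elliptical theory of matching (Rubin and Thomas 1992) and leave it open. Subsequent work studies scores that reflect a latent amenability to treatment (Fernández-Loría and Loría 2025) and rankings by baseline predictions (Fernández-Loría et al. n.d.). We know of no result that closes either gap.

Our main contribution is an exact worst-case bound on how much confounding can shrink a difference in effects (Theorem 1). It allows skewed and heavy-tailed errors, nonlinear dependence, and treatment probabilities that are not monotone in the effects. We use it to obtain necessary and sufficient conditions for the RPA under FL's assignment mechanism (Theorem 2). Our second contribution answers FL's question by identifying all elliptical distributions for which the sign rule is valid (Theorem 3). We also show what happens when their conditional independence assumption is retained in full (Theorem 4).

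The analysis builds on earlier work about truncated means. Goldberger (1983) studied their slopes in non-normal selection models. Heckman and Honoré (1990) showed that the slopes lie between zero and one under log-concavity. Jewitt (2004) showed that the gap between the upper and lower truncated means is quasi-convex under unimodality (see Bénabou and Tirole 2006). Our new ingredient is a sharp bound on the two slopes *jointly* at each treatment probability.

## 2. Ranking with Confounded Data

Let $X$ be the features, $T\in\{0,1\}$ the past treatment assignment, $Y$ the outcome without treatment, and $C$ the causal effect. Following FL, define the **conditional average treatment effect (CATE)** and the **conditional average difference in outcomes (CADO)** by

$$
\beta(x)=\mathbb E[C\mid X=x],\qquad
\tilde\beta(x)=\mathbb E[Y+C\mid T=1,X=x]-\mathbb E[Y\mid T=0,X=x]. \tag{1}
$$

A **pair** consists of two individuals with $\beta(x_i)>\beta(x_j)$. The subscript $\Delta$ denotes the value at $x_i$ minus the value at $x_j$. We call $\tilde\beta_\Delta/\beta_\Delta$ the **margin** of the pair. The RPA says that every margin is positive. A negative margin is a reversal, and a margin above one means that confounding widens the difference.

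### 2.1. Data Generating Process

Assignments are determined by an unobserved utility:

$$
T=\mathbf 1\{U>0\},\qquad U=\nu(X)+Z. \tag{2}
$$

The variables $Y$, $C$, and $U$ are integrable. The error $Z$ is independent of $X$ and has mean zero. It has distribution function $F$ and a density $f$ that is positive on an open interval $I$ and zero elsewhere. The outcomes satisfy

$$
\mathbb E[Y\mid X,Z]=\mu(X)+g_0(Z),\qquad
\mathbb E[Y+C\mid X,Z]=\mu(X)+\beta(X)+g_1(Z), \tag{3}
$$

where $g_0(Z)$ and $g_1(Z)$ have mean zero. This is the additive separability used for marginal treatment effects (Brinch et al. 2017). It holds whenever the error vector $(Y-\mu(X),\,C-\beta(X),\,Z)$ is independent of $X$, whatever its distribution.

An individual's **threshold** is $t=-\nu(x)$. The individual's **propensity** is $p(x)=1-F(t)$, which we assume lies in $(0,1)$. Equations 1–3 give

$$
\tilde\beta(x)=\beta(x)+\mathbb E[g_1(Z)\mid Z>t]-\mathbb E[g_0(Z)\mid Z\le t]. \tag{4}
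$$

### 2.2. The Sign Rule

We call the errors **elliptical** if the error vector is independent of $X$ and distributed as $\Sigma^{1/2}S$. Here $S$ is an integrable, rotation-invariant vector in $\mathbb R^3$ with $\mathbb P[S=0]=0$. For other errors with finite variances, $\Sigma$ denotes their covariance matrix. In both cases, write $\sigma_Y,\sigma_C,\sigma_U>0$ for the scales in $\Sigma$ and $\rho_{YU},\rho_{CU}$ for the correlations with $U$. Assume $|\rho_{CU}|<1$, and set

$$
\rho=\rho_{CU},\qquad \kappa=\rho_{CU}\,\rho_{YU}\,\sigma_Y/\sigma_C .
$$

We call a process **effect-driven** if, for some constant $\nu_0$,

$$
g_0(z)=\frac{\rho_{YU}\sigma_Y}{\sigma_U}z,\qquad g_1(z)=g_0(z)+\frac{\rho\,\sigma_C}{\sigma_U}z, \tag{5}
$$

$$
\nu(x)=\nu_0+\frac{\rho\,\sigma_U}{\sigma_C}\beta(x). \tag{6}
$$

FL's Theorem 5 states that, for normal errors with $U\perp\!\!\!\perp X\mid C$, the RPA follows from the **sign rule**:

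$$
\kappa\,\bigl(p(x)-\tfrac12\bigr)\ge0\quad\text{for all }x. \tag{7}
$$

Their process is effect-driven. All elliptical errors satisfy Equation 5, and their proof uses conditional independence only to obtain Equation 6.

### 2.3. Classes of Error Distributions

For $t\in I$, let $m_1(t)=\mathbb E[Z\mid Z>t]$ and $m_0(t)=\mathbb E[Z\mid Z\le t]$. The **tail constant** $M(Z)$ is the smallest common Lipschitz constant of $m_1$ and $m_0$, possibly infinite. It does not depend on the scale of $Z$.

For $1\le M<\infty$, let $\mathcal F_M$ be the class of distributions with $M(Z)\le M$. Let $\mathcal S_M$ be the subclass whose densities are **symmetric unimodal**, meaning even and nonincreasing on $(0,\infty)$.

The class $\mathcal F_1$ contains every centered log-concave density, including the normal, logistic, and Gumbel. The class $\mathcal S_M$ consists of exactly the members of $\mathcal F_M$ that arise from elliptical errors. Appendix A verifies both facts.

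## 3. Exact Conditions That Preserve the Ranking

### 3.1. The Worst-Case Margin

This subsection assumes only Equations 2 and 3. For a pair, let $s=\nu_\Delta/\beta_\Delta$. Given real numbers $a$ and $b$ of any sign, say that the pair's **confounding is bounded by $(a,b)$** if

$$
az-s\,g_1(z)\quad\text{and}\quad bz+s\,g_0(z)\quad\text{are nondecreasing on }I. \tag{8}
$$

So, $a$ bounds the slope of $sg_1$ and $b$ bounds the slope of $-sg_0$.

Write $q=1-p$ and $\gamma=1-1/M$. Define

$$
\begin{aligned}
A(p)&=\int_0^1 v\Bigl(\frac{p}{1-qv}\Bigr)^{1+\gamma}dv, &&0<p<1,\\
B(p)&=\frac1{q^2}\Bigl(Mp^2+p^{1+\gamma}\int_p^{1/2}v^{-1-\gamma}\,dv\Bigr), &&0<p\le\tfrac12,\\
H(p)&=\frac12+\Bigl(M-\frac12\Bigr)\frac{p^2}{q^2}, &&0<p\le\tfrac12 .
\end{aligned} \tag{9}
$$

Table 1 assigns a set $V(p)$ of at most three points to each class and propensity.

**Table 1.** The points that determine the worst case.

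| Class | Propensity | Points in $V(p)$ |
|---|---|---|
| $\mathcal F_M$ | $0<p<1$ | $(M,A(p))$, $(A(q),M)$, $(M,M)$ |
| $\mathcal S_M$ | $p\le1/2$ | $(M,B(p))$, $(M,H(p))$, $(1/2,1/2)$ |
| $\mathcal S_M$ | $p\ge1/2$ | $(B(q),M)$, $(H(q),M)$, $(1/2,1/2)$ |

**Theorem 1.** Fix real numbers $a$ and $b$, an interval $P\subseteq(0,1)$ of positive length, and one of the classes $\mathcal F_M$ or $\mathcal S_M$. Let

$$
\Lambda=\max\Bigl\{0,\ \sup_{p\in P}\ \max_{(v_1,v_0)\in V(p)}(av_1+bv_0)\Bigr\}. \tag{10}
$$

(a) If $Z$ belongs to the class, then every pair with propensities in $P$ and confounding bounded by $(a,b)$ satisfies

$$
\tilde\beta_\Delta\ge(1-\Lambda)\,\beta_\Delta .
$$

(b) If $\Lambda>0$, then $1-\Lambda$ is the infimum of the margin over all such processes and pairs. For $\mathcal S_M$, this remains true when only elliptical errors are allowed.

Appendix A gives the proof. By Theorem 1, reversals are impossible throughout the class if and only if $\Lambda\le1$, and ties are also impossible when $\Lambda<1$. Confounding is guaranteed not to narrow a difference in effects if and only if $\Lambda=0$.

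The bounds $(a,b)$ may change from one pair to another. For example, suppose that $g_k(z)=\theta_kz$ and $|\nu_\Delta|\le\bar s\beta_\Delta$ for all pairs. Because $V(p)\subseteq[0,M]^2$, the RPA holds whenever

$$
M\bar s\max\{|\theta_0|,\,|\theta_1|,\,|\theta_1-\theta_0|\}<1 .
$$

Here the propensity may rise and fall with the CATE. This generality matters because, under Equation 6 with $\rho\ne0$, the propensity alone already orders the effects up to direction.

The margin also controls the cost of estimation error. Suppose $\Lambda<1$ and an estimate of $\tilde\beta$ is accurate to within $\epsilon$. Then the estimate can misorder a pair only if $\beta_\Delta\le2\epsilon/(1-\Lambda)$.

### 3.2. Effect-Driven Assignments

In an effect-driven process, both functions in Equation 8 vanish for $a=\rho^2+\kappa$ and $b=-\kappa$. When $M=1$, Equation 9 becomes

$$
A(p)=\frac{p\,(-\log p-q)}{q^2},\qquad B(p)=\frac{p\,(p-\log 2p)}{q^2}.
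$$

For $\mathcal F_1$, let $L=A$. For $\mathcal S_1$, let $L=B$ on $(0,1/2]$ and $L=1$ on $[1/2,1)$. We omit the case $\rho=0$, in which every margin equals one.

**Theorem 2.** Consider effect-driven processes with given $\rho\ne0$ and $\kappa$, and let $0<\underline p<\bar p<1$.

(a) Fix the class $\mathcal F_1$ or $\mathcal S_1$. The RPA holds for every process with $Z$ in the class and propensities in $[\underline p,\bar p]$ if and only if

$$
-\frac{1-\rho^2L(1-\bar p)}{1-L(1-\bar p)}\ \le\ \kappa\ \le\ \frac{1-\rho^2}{1-L(\underline p)}. \tag{11}
$$

A bound with a zero denominator imposes no restriction.

(b) If $Z$ belongs to $\mathcal F_1$, the RPA holds regardless of the propensities whenever

$$
-1\le\kappa\le1-\rho^2. \tag{12}
$$

This condition is also necessary for each such process with $I=\mathbb R$ whose propensities fill $(0,1)$.

(c) Suppose $Z$ is normal and the propensities lie in $[\underline p,\bar p]$. Let $\lambda=\phi/(1-\Phi)$ be the standard normal hazard rate. The RPA holds if

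$$
(\rho^2+\kappa)\lambda'(t)-\kappa\lambda'(-t)\le1\quad\text{at }t=\Phi^{-1}(1-\underline p)\text{ and }t=\Phi^{-1}(1-\bar p). \tag{13}
$$

This condition is also necessary when the propensities fill $[\underline p,\bar p]$.

Appendix B gives the proof. The two halves of the sign rule correspond to the zero denominators in Equation 11 for $\mathcal S_1$. Part (b) shows that the 50% condition is unnecessary on an entire interval of values of $\kappa$. This interval is the same for every log-concave density that is positive on $\mathbb R$. Part (c) gives the exact answer in FL's own model.

The sign rule does depend on symmetry. Since $A\le1/2$, skewed log-concave errors can produce a reversal in any range of propensities once $\kappa>2(1-\rho^2)$.

### 3.3. Elliptical Errors

Fix the distribution of $S$, and let $S_1$ be its first coordinate. Say that **the sign rule is valid at $\rho$** if Equations 6 and 7 imply the RPA for every process with errors $\Sigma^{1/2}S$ and $\rho_{CU}=\rho$.

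**Theorem 3.** For $\rho\neq0$, the infimum of the margin over all processes with errors $\Sigma^{1/2}S$ and $\rho_{CU}=\rho$ that satisfy Equations 6 and 7 is

$$
1-\rho^2M(S_1).
$$

Moreover:

(a) The sign rule is valid at every $\rho$ if and only if the mean residual life $\mathbb E[S_1-t\mid S_1>t]$ is nonincreasing in $t$.

(b) If $S$ has a Student distribution with $d>1$ degrees of freedom, the sign rule is valid at $\rho$ if and only if $\rho^2\le1-1/d$.

Appendix C gives the proof. For normal errors, Theorem 3 recovers FL's result with the sharp margin $1-\rho^2$. Any elliptical family that satisfies part (a) has its marginal in $\mathcal S_1$. So, whenever FL's theorem extends to an elliptical family, the weaker condition in Equation 11 is already sufficient.

### 3.4. Conditional Independence

Theorem 3 uses Equation 6 in place of $U\perp\!\!\!\perp X\mid C$. The next result explains this choice and gives a second extension that keeps full conditional independence.

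**Theorem 4.** (a) Suppose the errors are elliptical, $S$ is unbounded, and $\beta(X)$ is not almost surely constant. Then Equation 6 holds almost surely if and only if $\mathbb E[U\mid C,X]=\mathbb E[U\mid C]$. The condition $U\perp\!\!\!\perp X\mid C$ holds if and only if, in addition, $S$ is normal.

(b) Suppose $C=\beta(X)+\varepsilon$ and $U=\nu_0+sC+N$, where $X$, $\varepsilon$, and $N$ are independent. Let $\varepsilon$ and $N$ have finite means and symmetric unimodal densities that are positive on $\mathbb R$, with the density of $\varepsilon$ log-concave. If $g_0(z)=\theta z$ and $s\theta\,(p(x)-1/2)\ge0$ for all $x$, then the RPA holds.

Appendix D gives the proof. Part (a) is in the spirit of classical characterizations of normality within the elliptical family (Kelker 1970). It shows that full conditional independence excludes all other unbounded elliptical errors, so a version for conditional means is needed. In part (b), conditional independence does hold. That part contains FL's theorem as the normal case and allows $N$ to have any tails with a finite mean.

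## 4. Numerical Example

Consider an advertiser whose past targeting was effect-driven, with $\rho=0.5$ and $\kappa>0$. The sign rule applies only if every consumer had at least a 50% chance of seeing the ad. Table 2 evaluates Equations 11 and 13 for lower exposure rates.

**Table 2.** Largest $\kappa$ that guarantees the RPA when $\rho=0.5$ (rounded).

| Smallest propensity | Sign rule (normal) | Exact, normal | Exact, $\mathcal S_1$ | Exact, $\mathcal F_1$ |
|---|---|---|---|---|
| Tending to 0 | 0 | 0.75 | 0.75 | 0.75 |
| 0.10 | 0 | 1.46 | 0.95 | 0.91 |
| 0.30 | 0 | 3.58 | 1.49 | 1.08 |
| 0.45 | 0 | 15.2 | 4.31 | 1.19 |
| 0.50 | $\infty$ | $\infty$ | $\infty$ | 1.22 |

The sign rule can also fail at moderate propensities with light tails. Let $S$ be a standard normal vector multiplied by an independent scale $\Theta$, which equals 1 or 10 with equal probability. Equation 14 below gives

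$$
m_1'(0)=m_0'(0)=\tfrac2\pi\,\mathbb E[\Theta]\,\mathbb E[1/\Theta]\approx1.926 .
$$

For $\rho=0.8$ and any $\kappa$, margins approach $1-0.64\times1.926\approx-0.23$ as both propensities approach 50% from either side. These errors are elliptical, yet reversals occur on the side that the sign rule permits.

## 5. Discussion

In FL's theorem, normality supplies two properties: symmetric unimodality and nonincreasing mean residual life. Elliptical errors always have the first, so the second decides whether the sign rule extends. Outside the sign rule, preservation depends on how strong the confounding is, and Theorems 1 and 2 give the exact limits.

The quantities $a$, $b$, and $M$ are generally not identified from confounded data, so they are best used as sensitivity parameters. Equation 3 also rules out dependence between errors and selection that changes with the features. Extending the sharp bounds to that setting remains open.

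## Appendix A: Proof of Theorem 1

Throughout, $p=1-F(t)$, $q=F(t)$, and $\bar F=1-F$.

**Step 1: Margins and slopes.** The functions $m_1$ and $m_0$ are locally absolutely continuous on $I$. Their derivatives are almost everywhere equal to

$$
w_1(t)=\frac{f(t)}{p^2}\int_t^\infty\bar F(z)\,dz>0,\qquad
w_0(t)=\frac{f(t)}{q^2}\int_{-\infty}^tF(z)\,dz>0. \tag{14}
$$

Since $\mathbb E[Z]=0$, the second integral minus the first equals $t$. Hence

$$
q^2w_0(t)=p^2w_1(t)+tf(t). \tag{15}
$$

A pair with $s=0$ has margin one. Otherwise, its thresholds satisfy $t_i-t_j=-s\beta_\Delta\ne0$. Let $D_1[h]$ and $D_0[h]$ be the difference quotients between these thresholds of $\mathbb E[h(Z)\mid Z>t]$ and $\mathbb E[h(Z)\mid Z\le t]$, respectively. Both are linear in $h$ and nonnegative for nondecreasing $h$. Equations 4 and 8 therefore give

$$
\frac{\tilde\beta_\Delta}{\beta_\Delta}=1-D_1[sg_1]+D_0[sg_0]\ \ge\ 1-aW_1-bW_0, \tag{16}
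$$

where $W_k$ is the average of $w_k$ between the thresholds. Equality holds when both functions in Equation 8 vanish.

**Step 2: Joint bounds on the slopes.** The last claim of the following lemma is the symmetric case of Jewitt's result.

**Lemma 1.** If $f$ is symmetric unimodal and $t\in I$ is positive, then

$$
w_1\ge\tfrac12,\qquad w_0-\tfrac12\le\frac{p^2}{q^2}\bigl(w_1-\tfrac12\bigr).
$$

Consequently, $(p-\frac12)(w_0-w_1)\ge0$ for every nonzero $t\in I$.

*Proof.* For $y\ge0$, we have $\bar F(t+y)\ge p-f(t)y$. Thus $\int_t^\infty\bar F\ge p^2/(2f(t))$, which is the first inequality. Also, $tf(t)\le\frac12-p=(q^2-p^2)/2$, so Equation 15 gives the second. Together they imply $w_0\le w_1$ for $t>0$, because then $p<q$. For $t<0$, use $w_0(t)=w_1(-t)$. Q.E.D.

The next proof compares $Z$ with distributions that have linear mean residual life, a family studied by Hall and Wellner (1981).

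**Lemma 2.** For either class and almost every $t\in I$, the point $(w_1(t),w_0(t))$ lies in the convex hull of $V(p)\cup\{(0,0)\}$.

*Proof.* We have $w_0,w_1\le M$ almost everywhere. Let $r(z)=m_1(z)-z>0$. Then $w_1=fr/\bar F$ and $r'=w_1-1$, so

$$
\bigl(\log(r\bar F^{\gamma})\bigr)'=\frac{(1-\gamma)w_1-1}{r}\le0
$$

almost everywhere. It follows that $r(z)\ge r(t)\,(p/\bar F(z))^\gamma$ for $z<t$ in $I$. Combine this with $f(z)r(z)\le M\bar F(z)$ and $r(t)=p\,w_1(t)/f(t)$. For almost every $z<t$, we obtain

$$
f(t)\ \ge\ \frac{w_1(t)}M\Bigl(\frac{p}{\bar F(z)}\Bigr)^{1+\gamma}f(z). \tag{17}
$$

Consider $\mathcal F_M$ first. Multiply Equation 17 by $F(z)$, integrate over $z<t$, and substitute $u=F(z)$:

$$
q^2w_0\ge\frac{w_1}M\,p^{1+\gamma}\int_0^q\frac{u\,du}{(1-u)^{1+\gamma}}=\frac{w_1}M\,q^2A(p).
$$

If $w_0\le w_1$, then $A(p)\le Mw_0/w_1\le M$. So, $(w_1,w_0)$ is $w_1/M\le1$ times a point on the segment from $(M,A(p))$ to $(M,M)$. If $w_1\le w_0$, apply the same argument to $-Z$, which interchanges the two slopes and interchanges $p$ and $q$.

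For $\mathcal S_M$, symmetry lets us assume $t>0$. Integrating Equation 17 over $0<z<t$ gives

$$
tf(t)\ge\frac{w_1}M\,p^{1+\gamma}\int_p^{1/2}v^{-1-\gamma}\,dv .
$$

By Equation 15, $w_0\ge w_1B(p)/M$. The point $(w_1,w_0)$ thus lies on or above the segment from $(0,0)$ to $(M,B(p))$. By Lemma 1, it has $w_1\in[\frac12,M]$ and lies on or below the segment from $(\frac12,\frac12)$ to $(M,H(p))$. Both segments belong to the convex hull, so the point does too. Q.E.D.

Every threshold between $t_i$ and $t_j$ has its propensity in $P$. Lemma 2 gives $aw_1+bw_0\le\Lambda$ almost everywhere between them, and Equation 16 proves part (a).

**Step 3: Distributions that attain the bounds.** The following lemma is a form of the standard bound for generalized concave densities (Borell 1975, Heckman and Honoré 1990). We prove it because we need its equality case.

**Lemma 3.** Let $K$ be positive and concave on $(0,1)$. There is a mean-zero distribution with $f(F^{-1}(u))=K(u)^{1+\gamma}$. It belongs to $\mathcal F_M$, and its slopes are continuous on $I$. Moreover:

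- $w_1(t)=M$ if $K(u)/(1-u)$ is constant on $[q,1)$;
- $w_0(t)=M$ if $K(u)/u$ is constant on $(0,q]$;
- both slopes are strictly below $M$ if $K$ is strictly concave.

*Proof.* Take $F^{-1}$ to be an antiderivative of $K^{-1-\gamma}$. Concavity gives $K(u)\ge c\min\{u,1-u\}$ for some $c>0$. Since $\gamma<1$, the mean is finite and can be set to zero. Equation 14 becomes

$$
w_1=\frac1{p^2}\int_q^1(1-u)\Bigl(\frac{K(q)}{K(u)}\Bigr)^{1+\gamma}du,\qquad
w_0=\frac1{q^2}\int_0^qu\Bigl(\frac{K(q)}{K(u)}\Bigr)^{1+\gamma}du. \tag{18}
$$

Both expressions are continuous. For $u>q$, concavity and positivity give $K(q)/K(u)\le p/(1-u)$, strictly so under strict concavity. Hence

$$
w_1\le p^{\gamma-1}\int_q^1(1-u)^{-\gamma}du=\frac1{1-\gamma}=M,
$$

with equality in the stated case. The argument for $w_0$ is symmetric. Q.E.D.

For a log-concave density, $f\circ F^{-1}$ has the nonincreasing derivative $(\log f)'\circ F^{-1}$. Lemma 3 with $\gamma=0$ therefore places it in $\mathcal F_1$.

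Now fix $p$. Each point of $V(p)$ equals $(w_1,w_0)$ at propensity $p$ for the following choice of $K$.

| Class | Point | $K(u)$ | Distribution when $M=1$ |
|---|---|---|---|
| $\mathcal F_M$ | $(M,A(p))$ | $1-u$ | Exponential |
| $\mathcal F_M$ | $(A(q),M)$ | $u$ | Reflected exponential |
| $\mathcal F_M$ | $(M,M)$ | $\min\{u/q,(1-u)/p\}$ | Asymmetric Laplace |
| $\mathcal S_M$, $p\le1/2$ | $(M,B(p))$ | $\min\{u,1-u\}$ | Laplace |
| $\mathcal S_M$, $p\le1/2$ | $(M,H(p))$ | $\min\{u,1-u,p\}$ | Laplace with a flat center |
| $\mathcal S_M$ | $(1/2,1/2)$ | $1$ | Uniform |

The coordinates equal to $M$ follow from Lemma 3. The other coordinates in the first, second, and last rows follow from Equation 18. In the fourth row, $tf(t)=p^{1+\gamma}\int_p^{1/2}v^{-1-\gamma}dv$, and in the fifth, $tf(t)=\frac12-p$. Equation 15 then gives $B(p)$ and $H(p)$.

The last three choices of $K$ are concave and symmetric about $1/2$, so their densities are symmetric unimodal. Reflecting the threshold covers $p>1/2$.

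**Step 4: Processes that approach the bound.** Choose $p\in P$, a point $(v_1,v_0)\in V(p)$, and the corresponding $Z$ and $t$. Take a vector $(Z,N_1,N_2)$ independent of $X$ with $\mathbb E[N_k\mid Z]=0$. Set

$$
U=\beta(X)+Z,\qquad C=\beta(X)+(a+b)Z+N_1,\qquad Y=-bZ+N_2 .
$$

Then $s=1$ and Equation 16 is an equality. Let $X$ take two values, with thresholds $t$ and $t'$ whose propensities lie in $P$. As $t'\to t$, the margin tends to $1-av_1-bv_0$. Taking the infimum over $p$ and $(v_1,v_0)$ gives $1-\Lambda$ when $\Lambda>0$.

It remains to make the errors elliptical for $\mathcal S_M$. A rotation-invariant $S$ in $\mathbb R^3$ is its length $R$ times an independent uniform point on the unit sphere. By Archimedes' theorem, each coordinate of that point is uniform on $[-1,1]$. Thus $S_1$ has the symmetric unimodal density

$$
z\mapsto\mathbb E\bigl[\mathbf 1\{R>|z|\}/(2R)\bigr]. \tag{19}
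$$

Conversely, Khintchine's theorem states that every symmetric unimodal density has this form for some $R>0$ (Dharmadhikari and Joag-Dev 1988, Chapter 1). We can therefore take $(Z,N_1,N_2)$ to be rotation invariant. Invariance under reflections gives $\mathbb E[N_k\mid Z]=0$, and the resulting errors are elliptical. Q.E.D.

## Appendix B: Proof of Theorem 2

For an effect-driven process with $\rho\ne0$, Equation 16 reads

$$
\tilde\beta_\Delta/\beta_\Delta=1-\rho^2W_1+\kappa(W_0-W_1). \tag{20}
$$

The margin is thus one minus the average of $h=(\rho^2+\kappa)w_1-\kappa w_0$ between the thresholds.

**(a)** The function $A$ is strictly increasing because its integrand in Equation 9 is. The function $B$ is strictly increasing because its numerator has derivative $2p-1-\log2p\ge0$ and its denominator is strictly decreasing. Also, $B\le H\le1$, where the first inequality is $-2p\log2p\le1-2p$.

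For both classes, therefore, $V(p)$ lies in the convex hull of $(0,0)$, $(1,1)$, $(1,L(p))$, and $(L(q),1)$. Each of the last two points belongs to $V(p)$ unless it equals $(1,1)$. At these four points, $(\rho^2+\kappa)v_1-\kappa v_0$ takes the values

$$
0,\qquad\rho^2,\qquad\rho^2+\kappa(1-L(p)),\qquad\rho^2-(\rho^2+\kappa)(1-L(q)).
$$

Equation 11 says that the third value is at most one at $p=\underline p$ and the fourth is at most one at $p=\bar p$.

Suppose it holds. We have $\rho^2<1$, and $L$ is strictly increasing until it reaches one. So, all four values are strictly below one for $\underline p<p<\bar p$. By Lemma 2, $h<1$ almost everywhere on the corresponding thresholds, and every margin is positive.

Suppose it fails. Step 3 of Appendix A supplies a log-concave $Z$ in the class with $h>1$ at the threshold of one endpoint. Rescale $Z$ to unit variance, and let $N_1$ and $N_2$ be independent standard normal variables, independent of $(X,Z)$. Set

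$$
U=\rho\beta(X)+Z,\qquad C=\beta(X)+\rho Z+\sqrt{1-\rho^2}\,N_1,\qquad Y=(\kappa/\rho)Z+N_2 .
$$

This process is effect-driven with the required $\rho$ and $\kappa$. By continuity of $h$, a pair with propensities in $[\underline p,\bar p]$ close to that endpoint has a negative margin.

**(b)** We have $0<W_0,W_1\le1$. At $\kappa=-1$ and $\kappa=1-\rho^2$, Equation 20 equals, respectively,

$$
(1-W_0)+(1-\rho^2)W_1>0,\qquad(1-W_1)+(1-\rho^2)W_0>0 .
$$

It is affine in $\kappa$, so it is positive between these values.

For necessity, note that every real threshold occurs and that distinct thresholds have distinct CATEs. For $t>0$, we have $t\le m_1(t)\le m_1(0)+t$ and $m_0(0)\le m_0(t)\le0$. The pair with thresholds $0$ and $t$ therefore has $(W_1,W_0)\to(1,0)$ as $t\to\infty$, and its margin tends to $1-\rho^2-\kappa$. Similarly, the margin tends to $1+\kappa$ as $t\to-\infty$. The RPA requires both limits to be nonnegative.

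**(c)** Rescale $Z$ to be standard normal. Then $m_1=\lambda$, so $h$ is the left side of Equation 13. Sampford (1953) proved that $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$.

If $-\rho^2\le\kappa\le0$, then $h\le\rho^2<1$ everywhere. Otherwise, $\rho^2+\kappa$ and $\kappa$ have the same sign, and $h$ is strictly monotone. In both cases, Equation 13 implies $h<1$ strictly between the endpoints, so the RPA holds. If $h>1$ at an endpoint and the propensities fill the interval, pairs close to that endpoint are reversed. Q.E.D.

## Appendix C: Proof of Theorem 3

By rotation invariance, the errors are distributed as $\Gamma S$ for any square matrix $\Gamma$ with $\Gamma\Gamma^\top=\Sigma$. Choose $\Gamma$ so that $Z=\sigma_US_1$. Since $\mathbb E[S_2\mid S_1]=\mathbb E[S_3\mid S_1]=0$, Equation 5 holds, and so does Equation 20.

By Equation 19, $Z$ is symmetric unimodal. Equation 7 also holds for every propensity between those of a pair. Lemma 1 then gives $\kappa(W_0-W_1)\ge0$, and hence

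$$
\tilde\beta_\Delta/\beta_\Delta\ge1-\rho^2W_1\ge1-\rho^2M(S_1). \tag{21}
$$

When $\kappa=0$, Equation 7 allows any two thresholds and the first inequality is an equality. The supremum of $W_1$ is the Lipschitz constant of $m_1$. This equals $M(S_1)$ because $m_0(t)=-m_1(-t)$. The formula for the infimum follows.

**(a)** If $M(S_1)\le1$, the infimum is positive for every $\rho$. If $M(S_1)>1$, it is negative for $|\rho|$ close to one. Since $m_1$ is increasing, $M(S_1)\le1$ holds exactly when $m_1(t)-t$ is nonincreasing.

**(b)** Here $S_1$ has density $f(z)\propto(d+z^2)^{-(d+1)/2}$. Put $\gamma=1/d$ and $K=(f\circ F^{-1})^{1/(1+\gamma)}$. Differentiation gives

$$
K'(F(z))=-d\,\bigl(f^{-1/(d+1)}\bigr)'(z).
$$

The function $f^{-1/(d+1)}\propto\sqrt{d+z^2}$ is strictly convex, so $K$ is strictly concave. By Lemma 3, $w_1<d/(d-1)$ everywhere. Equation 21 then gives a positive margin whenever $\rho^2\le1-1/d$.

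On the other hand, $f(z)\sim cz^{-d-1}$ as $z\to\infty$ implies $m_1(t)/t\to d/(d-1)$. Thus $M(S_1)=d/(d-1)$, and the infimum is negative when $\rho^2>1-1/d$. Q.E.D.

## Appendix D: Proof of Theorem 4

**(a)** Let $s=\rho\sigma_U/\sigma_C$ and $\tau=\sigma_U\sqrt{1-\rho^2}>0$. By rotation invariance, we may write

$$
C=\beta(X)+\sigma_CS_1,\qquad U=\nu(X)-s\beta(X)+sC+\tau S_2 .
$$

Then $\mathbb E[U\mid C,X]=\nu(X)-s\beta(X)+sC$. Since $S$ is unbounded, Equation 19 shows that the density $f_1$ of $S_1$ is positive everywhere. The law of $(X,C)$ thus has the same null sets as the product of the law of $X$ and Lebesgue measure. By Fubini's theorem, $\nu(X)-s\beta(X)$ is almost surely a function of $C$ only if it is constant. This proves the first equivalence.

If, in addition, $S$ is normal, then $S_2$ is independent of $(X,C)$. It follows that $U\perp\!\!\!\perp X\mid C$.

Conversely, suppose $U\perp\!\!\!\perp X\mid C$. Equation 6 holds by the first equivalence, so $S_2\perp\!\!\!\perp X\mid C$. For almost every $x$ and Lebesgue-almost every $c$, the law of $S_2$ given $S_1=(c-\beta(x))/\sigma_C$ therefore depends only on $c$. Choose two such values of $x$ with different CATEs. We obtain $\delta>0$ such that the laws of $S_2$ given $S_1=z$ and $S_1=z+\delta$ agree for almost every $z$.

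The projection of a uniform point on a sphere onto a plane has a radial density. So, $(S_1,S_2)$ has a density of the form $k(z^2+y^2)$. For almost every $z>0$, the equality of conditional laws says that

$$
k(v+\delta^2+2z\delta)=\frac{f_1(z+\delta)}{f_1(z)}\,k(v)\quad\text{for almost every }v>z^2 .
$$

Let $\psi(v)=\log\int_v^\infty k$, which is finite and continuous on $[0,\infty)$. Fix $\eta>0$. Integrating the last display shows that $\psi(v+\delta^2+e)-\psi(v)$ is constant in $v\ge\eta^2$ for almost every $e\in[0,2\eta\delta]$. By continuity, this holds for every such $e$. Therefore,

$$
\psi(v+e)-\psi(v)=\bigl[\psi(v+\delta^2+e)-\psi(v)\bigr]-\bigl[\psi(v+e+\delta^2)-\psi(v+e)\bigr]
$$

is also constant in $v\ge\eta^2$. A continuous function with this property is affine on $[\eta^2,\infty)$.

Letting $\eta\to0$ shows that $k$ is exponential, so $S_1$ is normal. Every linear combination of the coordinates of $S$ is distributed as a multiple of $S_1$. Hence $S$ is normal.

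**(b)** If $s=0$, every margin equals one, so assume $s\ne0$. Wintner's theorem states that a convolution of symmetric unimodal distributions is symmetric unimodal (Dharmadhikari and Joag-Dev 1988, Chapter 1). It applies to $Z=s\varepsilon+N$. We have

$$
\tilde\beta(x)=\mathbb E[C\mid T=1,X=x]+\theta\bigl(m_1(t)-m_0(t)\bigr).
$$

Across a pair, the second term changes by $s\theta(W_0-W_1)\beta_\Delta$, which is nonnegative by Lemma 1.

For the first term, we use the monotone likelihood ratio argument of Karlin and Rubin (1956). The density of $C$ given $T=1$ and $X=x$ is positive on $\mathbb R$ and proportional to

$$
f_\varepsilon(c-\beta(x))\;\mathbb P[N>-\nu_0-sc].
$$

Let $\ell$ be the ratio of this density at $x_i$ to the density at $x_j$. It is proportional to $f_\varepsilon(c-\beta(x_i))/f_\varepsilon(c-\beta(x_j))$, so it is nondecreasing by log-concavity. It is not constant, because distinct translates of a density cannot be proportional. The first term therefore changes by

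$$
\operatorname{Cov}\bigl(C,\ell(C)\mid T=1,X=x_j\bigr)>0 .
$$

Hence $\tilde\beta_\Delta>0$. Q.E.D.
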